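\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Sharp Smoothness Conditions for Convergence of the Nonmonotone Barzilai--Borwein Iterates in $\ell_1$-Regularized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the nonmonotone Barzilai--Borwein algorithm of Xiao, Wu and Qi for minimizing a smooth function $f$ plus an $\ell_1$ term. Their theorem gives a subsequence of search directions tending to zero. We prove that the whole sequence of iterates converges if, near one of its cluster points, $f$ is convex and $\nabla f$ is H\"older continuous with exponent $1/3$. No Lipschitz gradient, error bound or Kurdyka--{\L}ojasiewicz inequality is needed. The exponent is optimal: for every smaller exponent and every sufficiently long memory, there is a convex problem on which the iterates fail to converge with either Barzilai--Borwein formula. If the cluster point is strictly complementary, or the regularizer is absent, it suffices that $\nabla f$ has a modulus of continuity $\omega$ with $\int_0^1\omega(r)^2r^{-1}dr<\infty$. For general safeguarded spectral coefficients this condition is optimal as well.
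\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)=f(x)+g(x),\qquad g(x)=\mu\|x\|_1,
\end{equation}
where $f:\R^n\to\R$ is continuously differentiable, not necessarily convex, and $\mu\ge0$. Xiao, Wu and Qi \cite{XWQ} proposed for \eqref{prob} the algorithm NBBL1. It combines a shrinkage direction, a Barzilai--Borwein coefficient \cite{BB}, and the nonmonotone line search of Grippo, Lampariello and Lucidi (GLL) \cite{GLL}. Their main result \cite[Theorem 3.3]{XWQ} states that a subsequence of the search directions tends to zero. We ask how smooth $f$ must be for the iterates themselves to converge.

\subsection{Problem formulations}
In regularized least squares and logistic regression, $\nabla f$ is Lipschitz continuous. This is in general false for the robust recovery model
\begin{equation}\label{lp}
\min_{x\in\R^n}\ \frac1p\|Ax-b\|_p^p+\mu\|x\|_1,\qquad 1<p<2,
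\end{equation}
and for support vector machines with the $p$-th power of the hinge loss. There $\nabla f$ is H\"older continuous with exponent $p-1$. The minimizers of such problems need not be isolated, so stationarity of the cluster points does not imply convergence.

\subsection{Existing algorithms and results}
The first group of results concerns cluster points. Barzilai--Borwein steps were combined with the GLL search by Raydan \cite{Ray} for smooth problems, by Birgin, Mart\'{\i}nez and Raydan \cite{SPG} for convex constraints, and in SpaRSA \cite{WNF} for composite problems. SpaRSA backtracks on the proximal parameter, while NBBL1 backtracks along a fixed direction as in \cite{TY}. The two searches have the same form when $\mu=0$. Kanzow and Mehlitz \cite{KM} proved stationarity of the cluster points for the first kind of search without a globally Lipschitz gradient.

The second group concerns monotone line searches on convex problems. Here the iterates converge by a quasi-Fej\'er argument, and neither Lipschitz nor H\"older continuity of $\nabla f$ is needed \cite{BGIS,Ius,BN,Sal}. The argument relies on the summability of the predicted decreases. The GLL rule gives this directly only along a subsequence.

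The third group concerns the GLL search on convex problems. Hager, Phan and Zhang \cite{HPZ} obtained rates for the function values of SpaRSA. Azmi and Bernreuther \cite{AB}, whose work is the closest to ours, proved weak convergence of its iterates in Hilbert space by a quasi-Fej\'er argument. Both papers use a Lipschitz gradient. In \cite{AB} it bounds each residual by a multiple of the preceding one, which spreads summability from the subsequence to all indices.

Finally, convergence of GLL iterates on nonconvex problems has been proved under the Kurdyka--{\L}ojasiewicz (KL) inequality or metric subregularity \cite{QP,JW,QTPQ,LMS}. These results also require a locally Lipschitz gradient or a bound on a subgradient in terms of the steps. Even a smooth convex function may violate the KL inequality \cite{BP}.

\subsection{Contributions and organization}
Suppose that $f$ is convex near one cluster point $\bar x$ of the iterates. We prove the following.
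\begin{enumerate}
\item If $\nabla f$ is $\frac13$-H\"older near $\bar x$, then $x_k\to\bar x$, for every memory length and all safeguarded coefficients (Theorem \ref{main}).
\item No smaller exponent suffices, even for convex $f$ and the actual Barzilai--Borwein coefficients (Theorem \ref{sharp1}).
\item If $\bar x$ is strictly complementary or $\mu=0$, a square Dini condition on $\nabla f$ suffices (Theorem \ref{dini}). Every H\"older gradient satisfies it.
\item For general safeguarded coefficients, this Dini condition cannot be weakened, even in $\R^2$ (Theorem \ref{sharp2}).
\end{enumerate}
To our knowledge, these are the first convergence theorems for GLL iterates that allow nonisolated minimizers and assume neither a Lipschitz gradient nor a KL or error bound condition. They also show that the theory for monotone searches does not carry over in full. Since they require local convexity, they complement the nonconvex KL results rather than contain them.

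Section \ref{secalg} recalls the algorithm. Section \ref{secconv} proves the main theorem, and Section \ref{secext} extends it. Section \ref{secex} constructs the counterexamples, and Section \ref{secend} concludes.

\section{Algorithm}\label{secalg}
\subsection{Preliminary results}
We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. With $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, the Barzilai--Borwein coefficients are
\begin{equation}\label{bb}
\lambda^{(1)}_{k+1}=\frac{s_k^\top y_k}{\|s_k\|^2},\qquad
\lambda^{(2)}_{k+1}=\frac{\|y_k\|^2}{s_k^\top y_k}.
\end{equation}
If $s_k^\top y_k>0$, then $\lambda^{(2)}_{k+1}\ge\lambda^{(1)}_{k+1}$. The coefficients are safeguarded by projection onto a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Put
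\[
\phi(r)=\int_0^r\omega(t)\,dt,\qquad \Phi(R)=\frac{R}{\phi^{-1}(R)^2}.
\]
By concavity, $r\omega(r)/2\le\phi(r)\le r\omega(r)$, and $\Phi$ is nonincreasing. The substitution $R=\phi(r)$ shows that $\Phi$ is integrable near $0$ if and only if
\begin{equation}\label{sd}
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty .
\end{equation}

The only external result we need is the case $\omega(r)=r^\nu$ of an extension theorem of Azagra, Le Gruyer and Mudarra \cite[Theorem 4.11]{ALM}.

\begin{lemma}\label{ext}
Let $\nu\in(0,1]$, $c>0$ and $E\subset\R^n$. Suppose that numbers $G_x$ and vectors $v_x$, $x\in E$, satisfy
\begin{equation}\label{cw}
G_x-G_{x'}-v_{x'}^\top(x-x')\ge c\|v_x-v_{x'}\|^{1+1/\nu}\qquad(x,x'\in E).
\end{equation}
Then there is a convex function $G$ on $\R^n$ with globally $\nu$-H\"older gradient such that $G(x)=G_x$ and $\nabla G(x)=v_x$ on $E$.
\end{lemma}

\subsection{Algorithm}
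Fix $h\in(0,1]$. For $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, the number $\gamma_k=h/\lambda_k$ lies between $\gamma_-=h/\lambda_{\max}$ and $\gamma_+=h/\lambda_{\min}$. Define
\begin{gather}
\hat x_k=\arg\min_x\Big\{\nabla f(x_k)^\top x+\frac{\|x-x_k\|^2}{2\gamma_k}+g(x)\Big\},\qquad u_k=\hat x_k-x_k,\label{dir}\\
D_k=g(x_k)-g(\hat x_k)-\nabla f(x_k)^\top u_k,\qquad \xi_k=-\nabla f(x_k)-u_k/\gamma_k.\nonumber
\end{gather}
The next lemma is standard; compare \cite{TY,XWQ}.

\begin{lemma}\label{desc}
We have $\xi_k\in\partial g(\hat x_k)$ and $\|u_k\|^2\le\gamma_kD_k$. For $t\in[0,1]$,
\begin{equation}\label{upper}
F(x_k+tu_k)-F(x_k)\le-tD_k+\int_0^t\big(\nabla f(x_k+\tau u_k)-\nabla f(x_k)\big)^\top u_k\,d\tau .
\end{equation}
\end{lemma}
\begin{proof}
The inclusion is the optimality condition of \eqref{dir}. It gives $g(x_k)\ge g(\hat x_k)-\xi_k^\top u_k$, which is the second claim. Inequality \eqref{upper} follows from $g(x_k+tu_k)\le(1-t)g(x_k)+tg(\hat x_k)$.
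\end{proof}

Hence $u_k=0$ only at stationary points, and the line search below terminates when $u_k\neq0$.

\begin{algorithm}[NBBL1 \cite{XWQ}]\label{alg}\upshape\ \\
\textbf{Initialization.} Choose $x_0$, $\rho,\delta\in(0,1)$ and an integer $M\ge1$. Set $k=0$.\\
\textbf{Step 1.} Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and compute $u_k$. Stop if $u_k=0$.\\
\textbf{Step 2.} With $0\le m(k)\le\min\{k,M\}$, let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{gll}
F(x_k+tu_k)\le\max_{0\le j\le m(k)}F(x_{k-j})-\delta tD_k .
\end{equation}
\textbf{Step 3.} Set $x_{k+1}=x_k+t_ku_k$, increase $k$ by one, and go to Step 1.
\end{algorithm}

\begin{remark}\upshape
In the notation of \cite{XWQ}, $d_k=u_k/h$, $\alpha_k=ht_k$, $\Delta_k=-D_k/h$ and $\tilde m=M$. The first trial step is $\tilde\alpha=h$, as in the convergence proof there.
\end{remark}

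We call $p_k=t_kD_k$ the predicted decrease, and the maximum in \eqref{gll} the reference value. By Lemma \ref{desc},
\begin{equation}\label{step}
\|s_k\|^2\le\gamma_+t_kp_k,\qquad \|s_k\|\le p_k\sqrt{\gamma_+/D_k}.
\end{equation}

\section{Convergence analysis}\label{secconv}
In this section and the next, the algorithm generates an infinite sequence and the following assumption holds. The letter $C$ denotes positive constants that do not depend on the iteration indices.

\begin{assumption}\label{as}
The level set $\{x:F(x)\le F(x_0)\}$ is bounded.
\end{assumption}

This is automatic in the setting of \cite{XWQ}, where $\mu>0$ and $f$ is bounded below. The first lemma follows the classical argument of \cite{GLL}, which is also used in \cite{WNF,XWQ}.

\begin{lemma}\label{basic}
The sequence $\{x_k\}$ is bounded, $\{F(x_k)\}$ converges, $D_k\to0$ and $u_k\to0$. Every cluster point is stationary.
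\end{lemma}
\begin{proof}
Let $\bar F_k=\max_{0\le j\le\min\{k,M\}}F(x_{k-j})$. Then $F(x_{k+1})\le\bar F_k-\delta p_k$. Thus the iterates stay in the compact level set and $\bar F_k$ decreases to a limit $F_*$.

If $k_i\to\infty$ and $F(x_{k_i})\to F_*$, then $p_{k_i-1}\to0$. Hence $s_{k_i-1}\to0$, and $F(x_{k_i-1})\to F_*$ by uniform continuity. Start from indices attaining $\bar F_k$ and apply this observation $M$ times. This gives $F(x_k)\to F_*$, and so $p_k\to0$.

Suppose that $D_k$ is bounded away from zero on a subsequence. Then $t_k\to0$ on it, and eventually $t_k/\rho$ violates \eqref{gll}. By \eqref{upper},
\[
(1-\delta)D_k<\|u_k\|\max_{0\le\tau\le t_k/\rho}\|\nabla f(x_k+\tau u_k)-\nabla f(x_k)\|.
\]
The right side tends to zero because $x_k$ and $u_k$ are bounded, a contradiction. So $D_k\to0$ and $u_k\to0$. Passing to the limit in $\xi_k\in\partial g(\hat x_k)$ proves the last claim.
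\end{proof}

From now on, $\bar x$ is a cluster point near which $f$ is convex, and $B(r)$ is the closed ball of radius $r$ about $\bar x$. For $k\ge M$ put
\[
e_k=F(x_k)-F(\bar x),\quad R_k=\max_{0\le j\le M}e_{k-j},\quad H_k=R_k-e_k,\quad \Gamma_k=R_k-R_{k+M+1}.
\]
Then $H_k\ge0$, $R_k\downarrow0$ and
\begin{equation}\label{dec}
\delta p_k\le R_k-e_{k+1}.
\end{equation}
Also $R_k>0$, since $R_k=0$ and \eqref{dec} would give $R_{k+M+1}<0$. If $\psi\ge0$ is nonincreasing, then $\Gamma_k\psi(R_k)$ is at most the integral of $\psi$ over $[R_{k+M+1},R_k]$. Hence
\begin{equation}\label{sum}
\sum_{k\ge K}\Gamma_k\psi(R_k)\le(M+1)\int_0^{R_K}\psi(R)\,dR .
\end{equation}
Let $\bar\xi=-\nabla f(\bar x)\in\partial g(\bar x)$, and define
\[
V(x)=g(x)-\bar\xi^\top x,\qquad \tilde f(x)=f(x)-f(\bar x)+\bar\xi^\top(x-\bar x),\qquad V_k=V(x_k).
\]
Then $F-F(\bar x)=\tilde f+V$, where $V\ge0$ everywhere and $\tilde f\ge0$ near $\bar x$.

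Given $r$ and $K_0$, we call an index $k$ \emph{local} if $k\ge K_0$ and $x_k\in B(r)$. We always fix a small $r$ first, with all local hypotheses on $f$ valid on $B(3r)$, and then take $K_0$ large.

\begin{lemma}\label{local}
If $k$ is local and $k\le j\le k+M+1$, then $x_j\in B(2r)$ and
\begin{gather}
V(\hat x_j)=0,\qquad 0\le V_{j+1}\le V_j\le e_j,\qquad e_j\le C\sqrt{D_j},\label{loc}\\
\|x_{j+1}-\bar x\|^2\le\|x_j-\bar x\|^2+2\gamma_jt_j(D_j-e_j).\label{fejer}
\end{gather}
\end{lemma}
\begin{proof}
Since $u_j\to0$, we have $x_j\in B(2r)$, and the choice of $r$ and $K_0$ makes $\xi_j$ as close to $\bar\xi$ as we wish. If $\hat x_j^i\ne0$, then $\xi_j^i=\mu\operatorname{sgn}\hat x_j^i$. Closeness then forces $\bar\xi^i=\xi_j^i$, because the numbers $|\bar\xi^i\pm\mu|$ take only finitely many values. Thus $V(\hat x_j)=0$, and $V_{j+1}\le(1-t_j)V_j$ by convexity. Also $V_j\le e_j$ since $\tilde f(x_j)\ge0$.

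Adding $f(\bar x)\ge f(x_j)+\nabla f(x_j)^\top(\bar x-x_j)$ and $g(\bar x)\ge g(\hat x_j)+\xi_j^\top(\bar x-\hat x_j)$ gives
\[
u_j^\top(x_j-\bar x)\le\gamma_j(D_j-e_j)-\|u_j\|^2 .
\]
Expanding $\|x_j+t_ju_j-\bar x\|^2$ yields \eqref{fejer}. The same inequality gives $e_j\le D_j+2r\|u_j\|/\gamma_j\le C\sqrt{D_j}$.
\end{proof}

We do not try to prove that $\sum p_k$ is finite directly. Instead, we bound it by a summable part plus a small multiple of $\sum t_kR_k$, which the negative term in \eqref{fejer} absorbs.

For a local $k$, choose $l\in\{k+1,\dots,k+M+1\}$ with $e_l=R_{k+M+1}$, and put $q_j=R_k-e_j$ for $k\le j\le l$. Then
\begin{equation}\label{q}
0\le q_j\le R_k,\qquad q_k=H_k,\qquad q_l=\Gamma_k,\qquad \delta p_j\le q_{j+1}\quad(j<l).
\end{equation}
Set
\[
\beta=\tfrac14\big(\tfrac34\big)^{M+1},\qquad E_k=\Gamma_kR_k^{\beta-1}.
\]
By \eqref{sum}, $\sum_{k\ge K}E_k\le CR_K^\beta$. The next lemma shows that $H_k$ can exceed $E_k$ only shortly before an index $c$ at which both $H_c$ and $D_c$ are small.

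\begin{lemma}\label{key}
Let $\nabla f$ be $\frac13$-H\"older near $\bar x$, let $\kappa>0$, and let $K_0$ be sufficiently large. If $k$ is local and $H_k>E_k$, then there is an index $c\in\{k+1,\dots,k+M\}$ with
\[
H_c\le E_k\qquad\text{and}\qquad D_c\le\kappa R_c .
\]
\end{lemma}
\begin{proof}
Write $R=R_k$ and $\Gamma=\Gamma_k$. Constants may depend on $\kappa$, and $R$ is as small as we wish. From $E_k<H_k\le R$ we get $\Gamma<R^{2-\beta}$. In particular $R_j\ge R-\Gamma\ge R/2$ for $k\le j\le l$. By \eqref{upper},
\begin{equation}\label{climb}
q_j\le q_{j+1}+C\|s_j\|^{4/3}\qquad(k\le j<l).
\end{equation}
Let $c$ be the largest index in $[k,l-1]$ with $D_c\le\kappa R_c$, and let $c=k-1$ if there is none. For $c<j<l$ we have $D_j>\kappa R/2$. Hence \eqref{step} and \eqref{q} give $\|s_j\|\le Cq_{j+1}R^{-1/2}$, and
\[
q_j\le q_{j+1}\big(1+C(q_{j+1}/R^2)^{1/3}\big).
\]
If $q_{j+1}\le C\Gamma R^{\beta-b}$ with $b>0$, then $q_{j+1}/R^2\le CR^{-b}$, and therefore $q_j\le C\Gamma R^{\beta-4b/3}$. We start from $q_l=\Gamma$ with $b=\beta$ and apply this at most $M+1$ times. By the choice of $\beta$,
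\begin{equation}\label{tail}
q_j\le C\Gamma R^{\beta-1/4}=CE_kR^{3/4}\qquad(c<j\le l).
\end{equation}
If $c=k-1$, this gives $H_k\le E_k$, contrary to the hypothesis. So $c\ge k$.

By \eqref{tail} and $E_k<R$ we have $q_{c+1}\le CR^{7/4}$. The first bound in \eqref{step} gives $\|s_c\|\le CR^{7/8}$, and \eqref{climb} gives $q_c\le CR^{7/6}\le R/2$. Thus $e_c\ge R/2$, and $\sqrt{D_c}\ge R/C$ by \eqref{loc}. The second bound in \eqref{step} now gives $\|s_c\|\le Cq_{c+1}/R\le CE_kR^{-1/4}$. Using both bounds on $\|s_c\|$ in \eqref{climb}, we obtain
\[
H_c\le q_c\le CE_kR^{3/4}+CE_kR^{-1/4}R^{7/24}\le CE_kR^{1/24}\le E_k .
\]
Finally, $c\ne k$ because $H_k>E_k$.
\end{proof}

After such an index, the objective cannot fall quickly.

\begin{lemma}\label{after}
Let $c\le k$, let $c,\dots,k$ be local, and suppose that $D_c\le\kappa R_c$. For $\theta>0$ put $C_\theta=2+\gamma_+/(2\theta\gamma_-)$. Then
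\begin{equation}\label{aft}
H_k\le H_c+(R_c-R_k)+(V_c-V_k)+\sum_{j=c}^{k-1}\big(\theta p_j+\kappa C_\theta t_jR_j\big).
\end{equation}
\end{lemma}
\begin{proof}
All terms on the right are nonnegative. If $R_k<R_c/2$, then $H_k\le R_k\le R_c-R_k$ and we are done. So let $R_k\ge R_c/2$, and put $T=\sum_{j=c}^{k-1}t_j$ and $P=\sum_{j=c}^{k-1}p_j$.

The function
\[
A(x)=g(x)-V(x)-g(\hat x_c)-\xi_c^\top(x-\hat x_c)
\]
is affine. For $c\le j<k$ we have $A(\hat x_j)\ge0$, because $V(\hat x_j)=0$ and $\xi_c\in\partial g(\hat x_c)$. Hence $A(x_{j+1})\ge(1-t_j)A(x_j)$. Moreover, $A(x_c)=D_c-\|u_c\|^2/\gamma_c-V_c\le D_c$. It follows that
\[
A(x_c)-A(x_k)\le\Big(1-\prod_{j=c}^{k-1}(1-t_j)\Big)A(x_c)\le TD_c .
\]
By \eqref{step} and the Cauchy--Schwarz inequality, $\|x_k-x_c\|\le\sqrt{\gamma_+TP}$. Convexity of $f$ now gives
\begin{align*}
e_c-e_k&\le\nabla f(x_c)^\top(x_c-x_k)+g(x_c)-g(x_k)\\
&=u_c^\top(x_k-x_c)/\gamma_c+A(x_c)-A(x_k)+V_c-V_k\\
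&\le\sqrt{(\gamma_+/\gamma_-)TD_cP}+TD_c+V_c-V_k\\
&\le\theta P+\tfrac12C_\theta TD_c+V_c-V_k .
\end{align*}
To finish, use $TD_c\le\kappa TR_c\le2\kappa\sum_{j=c}^{k-1}t_jR_j$ and $H_k\le H_c+e_c-e_k$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{as} hold, and let $\{x_k\}$ be generated by Algorithm \ref{alg}. Suppose that, on a neighborhood of some cluster point $\bar x$, $f$ is convex and $\nabla f$ is H\"older continuous with exponent $\nu\in[\frac13,1]$. Then the whole sequence $\{x_k\}$ converges to $\bar x$, and $\bar x$ is a local minimizer of $F$.
\end{theorem}
\begin{proof}
The point $\bar x$ is a local minimizer by stationarity and local convexity. On a bounded set we may take $\nu=\frac13$. Fix
\[
\theta=\frac{\delta}{2M},\qquad \kappa=\frac{\delta\gamma_-}{4MC_\theta\gamma_+},
\]
and take $K_0$ as in Lemma \ref{key}. Suppose that $K,\dots,N$ are local. Let $\mathcal H$, $\mathcal P$, $\mathcal S$ and $\mathcal E$ be the sums of $H_k$, $p_k$, $t_kR_k$ and $E_k$ over $K\le k\le N$. Summing \eqref{dec} and using $e_{N+1}\ge0$ gives
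\begin{equation}\label{PH}
\delta\mathcal P\le R_K+\mathcal H .
\end{equation}

Call $k\in[K,N]$ exceptional if $H_k>E_k$. The other indices contribute at most $\mathcal E$ to $\mathcal H$. To each exceptional $k$ attach an index $c(k)$ from Lemma \ref{key}, and let $c_1<\dots<c_d$ be the distinct indices so obtained. Then $\sum_iH_{c_i}\le\mathcal E$.

Since $k<c(k)\le k+M$, at most $M$ exceptional indices precede $c_1$, at most $M$ lie in each interval $[c_i,c_{i+1})$, and none is $\ge c_d$. For those preceding $c_1$ we use $H_k\le R_K$. For those in $[c_i,c_{i+1})$ we use \eqref{aft} with $c=c_i$. The intervals are disjoint, $R_k$ and $V_k$ are nonincreasing on $[K,N]$, and $V_K\le R_K$. Therefore
\[
\mathcal H\le\mathcal E+MR_K+M\big(\mathcal E+2R_K+\theta\mathcal P+\kappa C_\theta\mathcal S\big).
\]
By \eqref{PH}, $M\theta\mathcal P\le(R_K+\mathcal H)/2$. Hence $\mathcal H\le CR_K^\beta+2M\kappa C_\theta\mathcal S$, and the choice of $\kappa$ gives
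\[
\gamma_+(\mathcal P+\mathcal H)\le\frac{\gamma_+}{\delta}(R_K+2\mathcal H)\le CR_K^\beta+\gamma_-\mathcal S .
\]
Since $t_k(D_k-e_k)\le p_k+H_k-t_kR_k$, summing \eqref{fejer} yields
\begin{equation}\label{trap}
\|x_{N+1}-\bar x\|^2-\|x_K-\bar x\|^2\le2\gamma_+(\mathcal P+\mathcal H)-2\gamma_-\mathcal S\le CR_K^\beta ,
\end{equation}
where $C$ does not depend on $K$ or $N$.

Let $0<r'\le r$. As $\bar x$ is a cluster point and $R_K\to0$, some $K\ge K_0$ satisfies $\|x_K-\bar x\|^2+CR_K^\beta\le r'^2$. By \eqref{trap} and induction, every $N\ge K$ is local and $x_N\in B(r')$. Since $r'$ is arbitrary, $x_k\to\bar x$.
\end{proof}

\section{Some extensions}\label{secext}
First, let $g$ be the indicator function of a closed convex set that contains $x_0$. Section \ref{secconv} then applies with $V\equiv0$. Indeed, $e_j\ge0$ in Lemma \ref{local} because $\bar x$ is a local minimizer, the function $A$ in Lemma \ref{after} is affine on the set, and no other step uses the form of $g$. So Theorem \ref{main} also holds for the spectral projected gradient method \cite{SPG} with a search along the feasible direction. The reduction factor may vary in a compact subset of $(0,1)$, since it enters only in Lemma \ref{basic}.

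Next we return to \eqref{prob} and weaken the smoothness condition. Call a stationary point $\bar x$ \emph{nondegenerate} if $\mu=0$, or if $|\partial_if(\bar x)|<\mu$ whenever $\bar x^i=0$.

\begin{theorem}\label{dini}
Let Assumption \ref{as} hold, and let $\bar x$ be a nondegenerate cluster point of the sequence generated by Algorithm \ref{alg}. Suppose that, near $\bar x$, $f$ is convex and $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ for a modulus $\omega$ satisfying \eqref{sd}. Then $x_k\to\bar x$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the coordinate projection onto the support of $\bar x$ if $\mu>0$, and the identity if $\mu=0$. Put $\Pi'=I-\Pi$. By nondegeneracy, $V(\Pi'x)\ge\kappa_0\|\Pi'x\|$ for some $\kappa_0>0$. Take $r$ so small that $V(x)=V(\Pi'x)$ and $\|\nabla\tilde f(x)\|\le\kappa_0$ on $B(2r)$.

Let $k$ be local, let $l$ and $q_j$ be as in \eqref{q}, and let $k\le j\le l$. Since $(\hat x_j,\xi_j)$ is close to $(\bar x,\bar\xi)$, we have $\Pi'\hat x_j=0$ and $\Pi\xi_j=\Pi\bar\xi$. Therefore
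\[
\Pi u_j=-\gamma_j\Pi\nabla\tilde f(x_j),\qquad \Pi'u_j=-\Pi'x_j,\qquad |\nabla\tilde f(x)^\top\Pi'x_j|\le V_j\quad(x\in B(2r)),
\]
and $V_{j+1}=(1-t_j)V_j$ for $j<l$. Put $a_j=\|\Pi\nabla\tilde f(x_j)\|$ and $b_j=\|\Pi s_j\|=t_j\gamma_ja_j$. Then $D_j=V_j-\nabla\tilde f(x_j)^\top u_j\ge\gamma_ja_j^2$. So for $j<l$,
\begin{equation}\label{ab}
a_jb_j\le p_j\le q_{j+1}/\delta,\qquad b_j^2\le t_j\gamma_jp_j\le Cq_{j+1}.
\end{equation}
By convexity, $\nabla\tilde f(x_k)^\top\Pi(x_k-\bar x)\ge\tilde f(x_k)-V_k=e_k-2V_k$. Since $\|\Pi'x_{k+1}\|\le\|\Pi'x_k\|$, we get
\begin{align}
\|x_{k+1}-\bar x\|^2-\|x_k-\bar x\|^2&\le t_k\gamma_k(p_k-2e_k+4V_k)\nonumber\\
&\le\gamma_+(p_k-2e_k)_++4\gamma_+(V_k-V_{k+1}).\label{fej2}
\end{align}

It remains to bound $(p_k-2e_k)_+$. For $k\le j<i\le l$, convexity gives
\begin{equation}\label{back}
e_i-e_j\le\nabla\tilde f(x_i)^\top(x_i-x_j)+V_i-V_j\le a_i(b_j+\dots+b_{i-1}),
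\end{equation}
because the $\Pi'$ part of the inner product is at most $V_j-V_i$. Define
\[
\hat q_j=\max_{j\le i\le l}q_i,\qquad \hat a_j=\min_{j\le i\le l}a_i .
\]
Apply \eqref{back} with an index $i>j$ for which $a_i=\hat a_{j+1}$. For $j<j'<i$ we have $a_ib_{j'}\le a_{j'}b_{j'}\le\hat q_{j+1}/\delta$. Hence
\begin{equation}\label{rec}
\hat q_j\le(1+M/\delta)\hat q_{j+1}+\hat a_{j+1}b_j .
\end{equation}
Multiply by $\hat a_j=\min\{a_j,\hat a_{j+1}\}$ and use \eqref{ab}. This gives $\hat a_j\hat q_j\le C\hat a_{j+1}\hat q_{j+1}$, and so $\hat a_j\hat q_j\le Ca_l\Gamma_k$ for all $j$. Consequently $(\hat a_{j+1}b_j)^2\le C\hat a_{j+1}^2\hat q_{j+1}\le Ca_l^2\Gamma_k$, and \eqref{rec} yields
\[
\hat q_k\le C\big(\Gamma_k+a_l\sqrt{\Gamma_k}\big).
\]
Let $\varrho=\phi^{-1}(R_k)$, which is at most $r$ for large $K_0$. Evaluating $\tilde f$ at distance $\varrho$ from $x_l$ in the direction $-\nabla\tilde f(x_l)$ gives $0\le R_k-\varrho\|\nabla\tilde f(x_l)\|+\phi(\varrho)$. Thus $a_l\le2R_k/\varrho$. Since also $\Gamma_k\le R_k$ and $\varrho^2=R_k/\Phi(R_k)\le CR_k$, we obtain
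\[
\hat q_k\le CR_k\sqrt{\Gamma_k}/\varrho .
\]

Suppose that $p_k>2e_k$. Either $e_k\le R_k/2$, and then $q_k\ge R_k/2$, or $p_k>R_k$, and then $q_{k+1}>\delta R_k$. In both cases the last display gives $\varrho^2\le C\Gamma_k$. As $p_k\le R_k/\delta$, every local $k$ satisfies
\[
(p_k-2e_k)_+\le C\Gamma_k\Phi(R_k).
\]
If $K,\dots,N$ are local, then \eqref{fej2} and \eqref{sum} give
\[
\|x_{N+1}-\bar x\|^2-\|x_K-\bar x\|^2\le C\int_0^{R_K}\Phi(R)\,dR+4\gamma_+R_K .
\]
By \eqref{sd}, the right side tends to zero as $K\to\infty$. We conclude as after \eqref{trap}.
\end{proof}

For the model \eqref{lp} with $\mu>0$, the iterates therefore converge whenever $p\ge4/3$. They converge for every $p>1$ if one cluster point is nondegenerate.

\section{Counterexamples}\label{secex}
This section shows that both smoothness conditions are optimal. We use the standard memory $m(k)=\min\{k,M\}$. Multiplying $f$, $\mu$, $\lambda_k$ and the safeguards by one positive number does not change the iterates, so we may assume $\lambda_{\max}=h$, that is, $\gamma_-=1$. The general idea of building a convex counterexample by interpolation is used, for other methods, by Bolte and Pauwels \cite{BP}.

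\subsection{H\"older exponents below $1/3$}

\begin{theorem}\label{sharp1}
For every $\nu\in(0,\frac13)$ there is an integer $J$ with the following property. Let $M\ge J$ and $\mu>0$, and let $h,\rho,\delta,\lambda_{\min},\lambda_{\max}$ be any admissible parameters. Then there are a convex coercive function $f$ on $\R^{M+J+2}$ with globally $\nu$-H\"older gradient and a point $x_0$ such that Algorithm \ref{alg}, with $\lambda_0=\lambda_{\max}$ and either safeguarded formula \eqref{bb}, generates a bounded sequence that does not converge.
\end{theorem}

The sequence repeats a cycle in which one coordinate moves by about $\ve^2$, while the reference value falls by only about $\ve^4$. The gradients have size roughly $\ve$. This is compatible with \eqref{cw} when $1+1/\nu>4$.

\begin{proof}
Choose $J$ so large that $\eta=2/(J-2)$ satisfies
\begin{equation}\label{eta}
0<3\eta\le\tfrac14,\qquad (1-3\eta)(1+1/\nu)\ge4 .
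\end{equation}
Write $x=(z,w)$ with $z\in\R$ and $w=(w_{-M},\dots,w_J)$. Let $\mathbf e_j$ be the unit vectors of the $w$-space, with the conventions $\mathbf e_{J+1}=\mathbf e_0$ and $w_{J+1}=w_0$.

The sequence consists of rounds. Each round has a parameter $\ve$, and the next round has parameter $\ve^8$. The first parameter is sufficiently small. The symbols $O$, $o$ and $\asymp$ refer to $\ve\to0$, uniformly within a round.

\medskip\noindent\emph{Step 1: the points.}
Let a round start at $z=z^0\in[1,4]$. Put $\zeta=z-z^0$ if $z^0\le5/2$, and $\zeta=z^0-z$ otherwise. Let $\tau_0=\tau_J=1$. For $1\le j<J$, let $\tau_j$ be the largest power of $\rho$ not exceeding $\ve^{(j+1)\eta}$. Set
\[
T=\sum_{j=0}^J\tau_j\in[2,3],\qquad N=\Big\lceil\frac1{T\ve^2}\Big\rceil,\qquad Y=(N-\tfrac12)T\ve^2=1+o(1).
\]
Define $w^0=\ve\mathbf e_0$ and $w^{j+1}=(1-\tau_j)w^j+\tau_j\ve\mathbf e_{j+1}$, so that $w^{J+1}=w^0$. Let $X_{i,j}$ be the point with $w=w^j$ and $\zeta=(iT+\tau_0+\dots+\tau_{j-1})\ve^2$. For $j<0$ let $X_j=(z^0,\ve\mathbf e_j)$. In both cases we call $j$ the phase. The round is the list
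\[
X_{-M},\dots,X_{-1},\quad X_{0,0},\dots,X_{0,J},\quad\dots,\quad X_{N-1,0},\dots,X_{N-1,J},\quad X_{N,0}.
\]
The first round begins at $X_{-1}$ instead, and this point is $x_0$. Every later round starts at the final value of $z$ in the preceding round.

A round moves $z$ by $NT\ve^2\in[1,\frac32]$. So $z$ stays in $[1,4]$, and the sequence is bounded and does not converge. We must show that the algorithm generates it.

\medskip\noindent\emph{Step 2: values and gradients.}
For one round, define the affine functions
\begin{align*}
\ell_j&=3\ve w_j-\ve w_{j+1}-\ve^4\qquad(-M\le j\le-2),\\
\ell_{-1}&=A\ve^{-1}w_{-1}-\ve w_0-\ve^4,\\
\ell_*&=3\ve w_0-\ve^8w_{-M}-\ve^4,\\
\ell_0&=5\ve w_0-\ve w_1+\ve^8w_{-M}-\ve^2(\zeta+5-Y),\\
\ell_1&=9\ve w_1-\ve w_2-\ve^2(\zeta+4),\\
\ell_j&=\ve^{1-3\eta}w_j-\ve w_{j+1}-\ve^4\qquad(2\le j\le J),
\end{align*}
where $A=\sum_{j=1}^J\ell_j(X_{0,J})+(T+1)\ve^4$. Let $\Psi$ be the sum of their positive parts. Put $\theta_j=\tau_{j-1}\ve^{2-3\eta}$ for $2\le j\le J$, and $\theta_{J+1}=\ve^4$. Then
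\[
\theta_j\asymp\ve^{2+(j-3)\eta}\qquad(2\le j\le J+1).
\]
In phase $j\ge1$, the nonzero entries of $w$ are $w_a=(1+o(1))\tau_{a-1}\ve$ for $1\le a\le j$. Substitution gives the following list of the functions that are positive at the points of the round.
\begin{itemize}
\item In phase $j\le-2$, $\ell_j=3\ve^2-\ve^4$. In phase $-1$, $\ell_{-1}=A-\ve^4=(1+o(1))\theta_2$.
\item At $X_{i,0}$, $\ell_*=3\ve^2-\ve^4$. Moreover $\ell_0=(N-i-\frac12)T\ve^4$, which is at least $\ve^4$ for $i<N$ and at most $-\ve^4$ for $i=N$.
\item In phase $j\ge1$, $3\ve^2\le\ell_1\le5\ve^2$, and $\ell_a=(1+o(1))\theta_a$ for $2\le a\le j$.
\end{itemize}
Every function not listed is at most $-\ve^4$, because its leading variable vanishes. All the functions are also at most $-\ve^4$ on $[1,4]\times\{0\}$, where $|\zeta|\le3$. Their gradients are $O(\ve^{1-3\eta})$.

At each point of a round we prescribe the value and gradient of that round's $\Psi$. We check \eqref{cw} for two points $x$ and $x'$, with $\ve$ the larger of their parameters. By \eqref{eta}, the right side is $c\cdot O(\ve^4)$.

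If the points belong to the same round, the left side is the sum of $|\ell(x)|$ over the functions $\ell$ that have different signs at $x$ and $x'$. So either it is at least $\ve^4$, or both sides vanish.

Now let $x'$ belong to a later round than $x$. The value, the gradient and the $w$-part of $x'$ are $O(\ve^6)$. We have $\Psi(x)\ge\ve^4$, and
\[
\Psi(x)+\nabla\Psi(x)^\top(x'-x)=\sum_{\ell(x)>0}\ell(x')\le-\ve^4+O(\ve^6).
\]
So the left side of \eqref{cw} is at least $\ve^4/2$ for both orders of the pair.

Thus \eqref{cw} holds with one constant $c>0$. Let $G$ be given by Lemma \ref{ext}, and put
\[
f(x)=G(x)-\mu\mathbf 1^\top x+(\|x\|-5)_+^{1+\nu}.
\]
This function is convex and coercive, and its gradient is globally $\nu$-H\"older. Our points are nonnegative and have norm less than $5$, so $F=\Psi$ at each of them.

\medskip\noindent\emph{Step 3: the coefficients.}
We claim that $s_k^\top y_k\ge\|s_k\|^2$ along the sequence. Within a round, $s_k^\top y_k$ is the sum of $|\ell(x_k)|+|\ell(x_{k+1})|$ over the functions $\ell$ that change sign. A step from a phase $1\le j<J$ makes $\ell_{j+1}$ positive, and $\|s_k\|^2=O(\tau_j^2\ve^2)=o(\theta_{j+1})$. Every other step within a round has $\|s_k\|^2=(2+o(1))\ve^2$ and changes the sign of a function of value at least $(3-o(1))\ve^2$. Between rounds, $s_k=(0,-\ve\mathbf e_0)+o(\ve)$ and $y_k=(0,-3\ve\mathbf e_0)+o(\ve)$.

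This proves the claim. Since $\lambda_{\max}=h\le1$, both safeguarded formulas give $\lambda_k=\lambda_{\max}$, that is, $\gamma_k=1$.

\medskip\noindent\emph{Step 4: the directions.}
Since $x_k\ge0$ and $\|\nabla\Psi(x_k)\|_\infty\le2\mu$, soft thresholding gives
\[
\hat x_k=(x_k-\nabla\Psi(x_k))_+,\qquad D_k=-\nabla\Psi(x_k)^\top u_k .
\]
At $X_{N,0}$ we get $\hat x_k=(z,\ve^8\mathbf e_{-M})$, the first point of the next round. At every other point of phase $j$, the $w$-part of $\hat x_k$ is $\ve\mathbf e_{j+1}$. The value of $\zeta$ at $\hat x_k$ is then larger by $\ve^2$ if $j\ge0$, and unchanged if $j<0$. So it suffices to show that $t_k=\tau_j$ in the phases $1\le j<J$, and that $t_k=1$ otherwise.

\medskip\noindent\emph{Step 5: the line search.}
Both $\Psi(x_k)$ and $D_k$ equal $(1+o(1))\theta_2$ in the phases $-1,2,\dots,J$. Both are $O(\ve^2)=o(\theta_2)$ in the other phases. For $x_k=X_{i,j}$ with $1\le j<J$, we have
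\begin{gather}
\tau_jD_k=O(\ve^{2+j\eta})=o(\theta_{j+2}),\label{cost}\\
\Psi(X_{i,j+1})-\Psi(X_{i,j})=\ell_{j+1}(X_{i,j+1})-\tau_jD_k=(1+o(1))\theta_{j+1}.\label{rise}
\end{gather}
Call $X_{-1},X_{0,J},\dots,X_{N-1,J}$ the peaks. By the choice of $A$, their values fall by exactly $T\ve^4$ from one to the next. Every other point of the round, except $X_{N,0}$, has a smaller value than the next peak. There are three cases.

(a) In the phases $j\le-2$, the last point of the preceding round is still in memory. Its value exceeds $2\ve^{1/4}$, so $t=1$ is accepted.

(b) In the phases $-1$, $0$ and $J$, the current or the preceding point is a peak. So the reference value is at least $(1+o(1))\theta_2$. Since $F(\hat x_k)=o(\theta_2)$ and $\delta<1$, the step $t=1$ is accepted.

(c) At $X_{i,j}$ with $1\le j<J$, the memory contains only points of the current round. It contains the latest peak, which lies $j+1\le M$ steps back. So the reference value $\mathcal R$ satisfies $T\ve^4\le\mathcal R-\Psi(X_{i,J})\le MT\ve^4$. By \eqref{rise},
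\[
\mathcal R-\Psi(X_{i,j})=(1+o(1))\theta_{j+1},\qquad \mathcal R-\Psi(X_{i,j+1})\ge\theta_{j+2}/2 .
\]
By \eqref{cost}, $t=\tau_j$ satisfies \eqref{gll}. For $t\ge\tau_j/\rho$, convexity of $F$ and \eqref{rise} give
\[
F(x_k+tu_k)\ge\Psi(X_{i,j})+(1+o(1))\theta_{j+1}/\rho>\mathcal R .
\]
Hence $t_k=\tau_j$. By induction, the algorithm generates the sequence of Step 1.
\end{proof}

\subsection{Moduli that violate the square Dini condition}
In the next example the coefficients are chosen freely within the safeguards, as Theorem \ref{dini} and the convergence theorem of \cite{XWQ} allow. They are not computed from \eqref{bb}.

\begin{theorem}\label{sharp2}
Let $\omega$ be a modulus that violates \eqref{sd}. Let $\mu\ge0$, $M\ge4$, $\delta\le\frac18$ and $\lambda_{\max}/\lambda_{\min}\ge\max\{8,1/\rho\}$. Then there are a convex coercive function $f$ on $\R^2$, a point $x_0$ and coefficients $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ with the following properties. On every bounded set, $\nabla f$ has a constant multiple of $\omega$ as a modulus of continuity. The iterates of Algorithm \ref{alg} are bounded, all their cluster points are nondegenerate, and they do not converge.
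\end{theorem}
\begin{proof}
\emph{Step 1: the levels.}
Since $\Phi$ is nonincreasing and not integrable near $0$, we have $\Phi(R)\to\infty$ as $R\downarrow0$. Take a sufficiently small $U_0>0$ and define
\[
\varrho_i=\phi^{-1}(U_i),\qquad U_{i+1}=U_i-(2\varrho_i/\delta)^2 .
\]
Then $\varrho_i^2=o(U_i)$, uniformly in $i$ as $U_0\to0$. Hence $U_i\downarrow0$ and $U_i\le2U_{i+M}$. Convexity of $\phi$ gives $\varrho_{i+1}\ge\varrho_i/2$, so
\[
\int_{U_{i+1}}^{U_i}\Phi(R)\,dR\le(2\varrho_i/\delta)^2\,U_i/\varrho_{i+1}^2\le16U_i/\delta^2 .
\]
Therefore $\sum_iU_i=\infty$. Choose successive finite blocks of indices $B_1,B_2,\dots$ with $\sum_{i\in B_a}U_i\ge1200$. Place them so far apart that the sets $I_a=\bigcup_{i\in B_a}[\sqrt{U_i}/24,\sqrt{U_i}/4]$ are disjoint. Let $\sigma=(-1)^a$ on $I_a$, and $\sigma=1$ elsewhere on $(0,\infty)$.

\medskip\noindent\emph{Step 2: the function.}
For $|z|<3$ define the convex function
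\[
P(z,v)=\int_0^\infty\big(v-\tau(3+\sigma(\tau)z)\big)_+\,d\tau .
\]
Its partial derivatives
\[
\partial_vP=\sum_\pm\int_0^{v_+/(3\pm z)}\mathbf 1_{\{\sigma=\pm1\}}\,d\tau,\qquad
\partial_zP=\sum_\pm\mp\int_0^{v_+/(3\pm z)}\tau\mathbf 1_{\{\sigma=\pm1\}}\,d\tau
\]
are locally Lipschitz, and $P=0$ for $v\le0$. For $|z|\le1$ and $v>0$,
\[
0\le P\le v^2/4,\qquad v/4\le\partial_vP\le v/2,\qquad|\partial_zP|\le v^2/8 .
\]
If moreover $\sigma=\sigma_0$ on $[v/8,v/2]$, then
\begin{equation}\label{drift}
-\sigma_0\partial_zP\ge\int_{v/8}^{v/4}\tau\,d\tau-\int_0^{v/8}\tau\,d\tau=v^2/64 .
\end{equation}
Let $\chi\ge0$ be smooth, equal to $1$ on the disc of radius $2$ about the origin, and zero outside the disc of radius $5/2$. Put
\[
G(z,v)=\chi(z,v)P(z,v)+L\big(\|(z,v)\|-\tfrac32\big)_+^2+\phi((-v)_+).
\]
For large $L$ this function is convex. Indeed, all terms are convex on the disc of radius $2$. Outside the disc of radius $7/4$, the Hessian of the second term is at least $(2L/7)I$, while $\chi P$ has a Lipschitz gradient.

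Set $f(x)=G(z,v)-\mu\mathbf 1^\top x$ for $x=(z+2,v+2)$. It is convex and coercive and has the stated smoothness. All iterates and trial points below satisfy $|z|,|v|\le1$. There $x$ has entries at least $1$, so every cluster point is nondegenerate. There we also have $F=G=P+\phi((-v)_+)$, $u_k=-\gamma_k\nabla G$ and $D_k=\gamma_k\|\nabla G\|^2$.

\medskip\noindent\emph{Step 3: the cycles.}
Cycle $i$ starts at $v=-\varrho_i$, where $G=U_i$. It has at most five steps, and all its values are at most $U_i$. Hence the reference value $\mathcal R$ lies in $[U_i,2U_i]$ throughout the cycle. We use two kinds of steps.

(A) At $v=-\varrho_i$ the gradient is $(0,-\omega(\varrho_i))$. A displacement $s\ge0$ in $v$ passes the test if and only if $G(z,s-\varrho_i)+\delta s\,\omega(\varrho_i)\le\mathcal R$. These $s$ form an interval $[0,s^*]$ with $2\varrho_i\le s^*\le2\varrho_i/\delta$. As $s^*/\omega(\varrho_i)=o(1)$, we can choose $\gamma_k\in[1,1/\rho)$ with $s^*=\rho^j\gamma_k\omega(\varrho_i)$ for an integer $j\ge0$. The search then ends at some $v\in[\varrho_i,2\varrho_i/\delta]$, and $z$ is unchanged.

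(B) From $v>0$, a full step with $\gamma_k=(v-v')/\partial_vP\in[1,8]$ reaches any prescribed $v'\in[-v,v/2]$. It moves $z$ by at most $v^2$, and $\delta D_k\le v^2$. So it is accepted if the new value is at most $U_i-v^2$.

A \emph{short} cycle consists of (A), followed by (B) to $-\varrho_{i+1}$. The latter step is accepted by the definition of $U_{i+1}$.

For a \emph{long} cycle, choose $b\in(0,\varrho_i/2]$ with $\omega(b)=\sqrt{U_i}/2$. This is possible because $\omega(\varrho_i/2)\ge U_i/(2\varrho_i)\ge\sqrt{U_i}/2$. The five steps are:
\begin{enumerate}
\item step (A);
\item step (B) to $-b$, where $G\le U_i/2$;
\item a full step with $\gamma_k=1$ and $D_k=U_i/4$ to $v=\sqrt{U_i}/2-b\in[\sqrt{U_i}/3,\sqrt{U_i}/2]$, where $G\le U_i/16$;
\item step (B) to $\varrho_i$, where $G\le\varrho_i^2/4$;
\item step (B) to $-\varrho_{i+1}$.
\end{enumerate}
The stated bounds show that each step is accepted. The fourth step moves $z$ by at most $U_i/4$. If $i\in B_a$, then by \eqref{drift} it increases $(-1)^az$ by at least $U_i/576$. All the other steps, over all cycles, move $z$ by a total of at most $2\sum_i(2\varrho_i/\delta)^2=2U_0$.

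\medskip\noindent\emph{Step 4: oscillation.}
Start at $(z,v)=(0,-\varrho_0)$. Make cycle $i$ long if $i\in B_a$ for some $a$ and $(-1)^az<\frac12$ at its start. Make it short otherwise. Then $|z|\le\frac12+3U_0\le1$ at all times.

In each block $B_a$, the quantity $(-1)^az$ reaches $\frac12$. Otherwise all cycles of the block would be long, and it would grow by at least $1200/576-2U_0>2$, which is impossible. Hence $z\ge\frac12$ and $z\le-\frac12$ both occur infinitely often.
\end{proof}

\section{Conclusions}\label{secend}
We strengthened the subsequential theorem of \cite{XWQ} to convergence of the whole sequence when $f$ is convex near a cluster point, and we determined the smoothness that this requires. H\"older continuity of $\nabla f$ with exponent $\nu$ guarantees convergence for all dimensions and memory lengths if and only if $\nu\ge1/3$. At nondegenerate cluster points, a modulus $\omega$ guarantees convergence for all parameters and safeguarded coefficients if and only if it satisfies \eqref{sd}.

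Three questions remain open. The memory in Theorem \ref{sharp1} grows as $\nu$ approaches $1/3$, and we have not found the critical exponent for a fixed memory. We do not know whether Theorem \ref{sharp2} can be realized with the coefficients \eqref{bb}. Lemma \ref{after} uses that $g$ agrees with one affine function at all the nearby points $\hat x_k$, so the $\ell_2$-norm and trace norm regularizers considered in \cite{XWQ} need a different argument.

\end{document}
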